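# Error Bounds for Dirty Statistical Models via the Triangle Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the error bound of Yang and Ravikumar for superposition-structured, or "dirty," statistical models. It covers any number of components and inexact structure, and it recovers the original constants. The proof tracks one scalar: the gap in the triangle inequality between the true components and their errors. Optimality bounds both the Taylor remainder of the loss and the regularizer norm of the error by this gap. The gap is in turn small because it is Lipschitz, and decomposability says where it vanishes. The same proof applies to regularizers that are not decomposable, as we illustrate for linear regression. We also show that a convention on the error norm, implicit in the original statement, cannot be dropped.

## 1 Introduction

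A parameter with more coordinates than there are observations can often be estimated if it is sparse, of low rank, or otherwise structured. Negahban et al. [10] gave a common analysis of regularized $M$-estimators for such problems, based on decomposable regularizers and restricted strong convexity. Many parameters, however, are only sums of structured pieces. Yang and Ravikumar [13] extended the analysis to such sums, with any convex differentiable loss and any number of pieces. Meng et al. [9] apply their theorem to latent-variable graphical models, while Gu and Banerjee [6] study a different, constrained estimator for linear measurements.

The scheme of [10], which [13] generalizes, has several stages. One splits the error into a model part and a perturbation part, and proves a deviation inequality for the regularizer in terms of both. One then confines the error to a restricted set, shows that this set is star-shaped, and reduces to a sphere within it. Finally one shows that the objective on that sphere exceeds its value at the truth. In the Lasso literature the sphere is commonly avoided by arguing at the minimizer itself, as in Bühlmann and van de Geer [4]. Loh and Wainwright [8] argue in this way at stationary points, as does Takbiri [11] for a sum of two sparse signals. These arguments still carry the two parts of the error through a cone inequality.

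Other work has looked more closely at what is needed from the regularizer. Negahban et al. [10] already describe decomposability as tightness of the triangle inequality. Banerjee et al. [1] define a restricted error set for any norm, without subspaces. The triangle property of van de Geer [12] (see also [5]), a related assumption of Bellec et al. [2], and the subdifferential condition of Lecué and Mendelson [7] all ask for some reverse triangle inequality.

This suggests a question: can the *amount* by which the triangle inequality fails to be tight carry the entire proof? We show that it can. The theorem of [13] follows from a Lipschitz property of this amount, one use of optimality, and one use of curvature. Appendices A and B contain the whole proof and invoke no result from the literature. The theorem is due to [13], and the device of arguing at the minimizer is classical. Our contribution is the reduction to a single scalar.

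## 2 Problem Setup

We work in the setting of [13]. Fix an inner product on $\mathbb R^p$. Gradients, orthogonal complements, projections $\Pi$, and dual norms $\mathcal R^*(z):=\sup_{\mathcal R(v)\le1}\langle z,v\rangle$ all refer to it. Given subspaces $\mathcal M\subseteq\overline{\mathcal M}$, a norm $\mathcal R$ is *decomposable* over $(\mathcal M,\overline{\mathcal M}^\perp)$ if $\mathcal R(x+y)=\mathcal R(x)+\mathcal R(y)$ whenever $x\in\mathcal M$ and $y\in\overline{\mathcal M}^\perp$.

The data enter through a loss $\mathcal L$ on a parameter set $\Omega\subseteq\mathbb R^p$. The target $\theta^*\in\Omega$ is a sum $\sum_{\alpha\in I}\theta^*_\alpha$ of $k:=|I|$ components, each with its own regularizer $\mathcal R_\alpha$ and penalty $\lambda_\alpha>0$. The estimator can be written in terms of the components,

$$\min_{(\theta_\alpha)}\ \mathcal L\Big(\sum_\alpha\theta_\alpha\Big)+\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\theta_\alpha).\tag{1}$$

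Alternatively, put $\lambda:=\sum_\alpha\lambda_\alpha$ and $c_\alpha:=\lambda_\alpha/\lambda$, define the hybrid regularizer

$$\mathcal R(\theta;\mathbf c):=\inf\Big\{\sum_\alpha c_\alpha\mathcal R_\alpha(\theta_\alpha):\ \sum_\alpha\theta_\alpha=\theta\Big\},\tag{2}$$

and solve

$$\min_{\theta\in\Omega}\ \mathcal L(\theta)+\lambda\mathcal R(\theta;\mathbf c).\tag{3}$$

For norms $\mathcal R_\alpha$ the infimum in (2) is attained, since a continuous coercive function is minimized over a closed set.

We define the *triangle gap* of a norm $\mathcal R$ as

$$G(x,y):=\tfrac12\big[\mathcal R(x)+\mathcal R(y)-\mathcal R(x+y)\big]\ \ge\ 0.$$

In metric geometry this is the Gromov product of $x$ and $-y$ at the origin. Decomposability says exactly that $G$ vanishes on $\mathcal M\times\overline{\mathcal M}^\perp$.

**Proposition 1.** *For any norm $\mathcal R$ and all $x,y$, we have $G(x,y)\le\mathcal R(y)$. If $\mathcal R$ is decomposable over $(\mathcal M,\overline{\mathcal M}^\perp)$, then also*

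$$G(x,y)\le\mathcal R(\Pi_{\mathcal M^\perp}x)+\mathcal R(\Pi_{\overline{\mathcal M}}\,y).$$

We write $G_\alpha$ for the gap of $\mathcal R_\alpha$.

## 3 Error Bounds for Convex $M$-estimators

Let $\delta\mathcal L(\Delta):=\mathcal L(\theta^*+\Delta)-\mathcal L(\theta^*)-\langle\nabla\mathcal L(\theta^*),\Delta\rangle$, and let $\|\cdot\|$ be the error norm. The four conditions of [13] involve a curvature $\kappa_{\mathcal L}>0$ and tolerances $g_\alpha,h_\alpha\ge0$.

**(C1)** $\mathcal L$ is a differentiable convex function.

**(C2)** Each $\mathcal R_\alpha$ is a norm, decomposable over a pair $(\mathcal M_\alpha,\overline{\mathcal M}_\alpha^\perp)$.

**(C3) (Restricted Strong Convexity)** For each $\alpha$,

$$\delta\mathcal L(\Delta_\alpha)\ge\kappa_{\mathcal L}\|\Delta_\alpha\|^2-g_\alpha\mathcal R_\alpha^2(\Delta_\alpha).$$

**(C4) (Structural Incoherence)**

$$\Big|\mathcal L\Big(\theta^*+\sum_\alpha\Delta_\alpha\Big)+(k-1)\mathcal L(\theta^*)-\sum_\alpha\mathcal L(\theta^*+\Delta_\alpha)\Big|\le\frac{\kappa_{\mathcal L}}2\sum_\alpha\|\Delta_\alpha\|^2+\sum_\alpha h_\alpha\mathcal R_\alpha^2(\Delta_\alpha).$$

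In (C3) and (C4) the $\Delta_\alpha$ range over the possible component errors. We use these conditions only at the errors that actually occur.

The compatibility constants are $\Psi_\alpha:=\sup\{\mathcal R_\alpha(v):v\in\overline{\mathcal M}_\alpha,\ \|v\|\le1\}$. They come from [10], where the error norm is the one induced by the inner product. We allow, more generally, any error norm with

$$\|\Pi_{\overline{\mathcal M}_\alpha}v\|\le\|v\|\qquad\text{for all }v\text{ and }\alpha.\tag{4}$$

Finally, $\epsilon_\alpha:=\mathcal R_\alpha(\Pi_{\mathcal M_\alpha^\perp}\theta^*_\alpha)$ measures how far a component is from its model subspace.

**Theorem 1** (Yang and Ravikumar [13, Theorem 1]). *Assume (C1)–(C4), and let $\lambda_\alpha\ge2\mathcal R_\alpha^*(\nabla\mathcal L(\theta^*))$ for each $\alpha$. Put*

$$\Phi:=\max_\alpha\lambda_\alpha\Psi_\alpha,\qquad\bar g:=\max_\alpha\frac{\sqrt{g_\alpha+h_\alpha}}{\lambda_\alpha},$$

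$$\bar\kappa:=\frac{\kappa_{\mathcal L}}2-32\bar g^2k\Phi^2,\qquad\tau_{\mathcal L}:=\sum_\alpha\Big[32\bar g^2\lambda_\alpha^2\epsilon_\alpha^2+\frac{2\lambda_\alpha\epsilon_\alpha}k\Big],$$

*and suppose $\bar\kappa>0$. Let $\widehat\theta$ be any solution of (3), and let $\widehat\theta=\sum_\alpha\widehat\theta_\alpha$ attain the infimum in (2). Then*

$$\|\widehat\theta-\theta^*\|\ \le\ \sum_\alpha\|\widehat\theta_\alpha-\theta^*_\alpha\|\ \le\ \frac{3k}{2\bar\kappa}\,\Phi+k\sqrt{\frac{\tau_{\mathcal L}}{\bar\kappa}}.\tag{5}$$

*The same bound holds for any solution $(\widehat\theta_\alpha)$ of (1).*

**Remarks: (R1)** Let $u$ be the total weighted gap, $r$ the total weighted regularizer norm of the errors, and $\delta$ the Taylor remainder at $\widehat\theta$. The core of the proof is

$$u\le r,\qquad 0\le\delta\le2u-\tfrac12r,\qquad\text{hence}\qquad\delta\le\tfrac32u,\quad r\le4u.$$

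No subspace occurs here. Compared with the scheme of [10], there is no restricted set, no star-shapedness argument, and no reduction to a sphere. Compared with the direct Lasso argument, the model and perturbation parts of the error are not tracked through the noise, penalty and tolerance terms. Projections are used once, to bound $u$. All that remains of the cone condition is $r\le4u$, which for $k=1$ is the inequality defining the error set of [1]. These comparisons are with the methods described in Section 1, since the supplement to [13] was not available to us.

**(R2)** Two conventions are left implicit in [13]. One is $\bar\kappa>0$, without which (5) has no meaning. The other is (4), which is automatic for the Euclidean and Frobenius norms used in every application in [13]. The text of [13] speaks of any error norm, but Proposition 2 below shows that the bound is false on that literal reading. Corollary 1 gives a version valid for every error norm.

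**(R3)** Decomposability and (4) are used only to bound the gap. The proof therefore also gives the following.

**Corollary 1.** *Let $\|\cdot\|$ and the $\mathcal R_\alpha$ be arbitrary norms. In place of (C2) and (4), let $\Psi_\alpha,\epsilon_\alpha\ge0$ be any numbers such that*

$$G_\alpha(\theta^*_\alpha,y)\le\Psi_\alpha\|y\|+\epsilon_\alpha\qquad\text{for all }y.\tag{6}$$

*Then Theorem 1 holds with these numbers. If all $\epsilon_\alpha=0$, the constant $32$ in $\bar\kappa$ can be replaced by $16$.*

For decomposable regularizers and an arbitrary error norm, Proposition 1 gives (6) with the original $\epsilon_\alpha$ and with $\Psi_\alpha=\sup_{\|y\|\le1}\mathcal R_\alpha(\Pi_{\overline{\mathcal M}_\alpha}y)$. Under (4), this is the usual compatibility constant.

## 4 Convergence Rates for Linear Regression

We give two examples, neither of which is needed for Theorem 1. In both, $Y=X\theta^*+w$ with $X\in\mathbb R^{n\times p}$, the inner product is the standard one, and $\mathcal L(\theta)=\frac1n\|Y-X\theta\|_2^2$. Thus $\delta\mathcal L(\Delta)=\Delta^\top\widehat\Sigma\Delta$, where $\widehat\Sigma:=X^\top X/n$.

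### 4.1 The Role of the Error Norm

**Proposition 2.** *If (4) is dropped and $\Psi_\alpha$ remains the supremum over $\overline{\mathcal M}_\alpha$, then the bound on $\|\widehat\theta-\theta^*\|$ in (5) can fail. This happens already for a noiseless Lasso problem with $k=1$ and $p=3$.*

### 4.2 Linear Regression with Sorted $\ell_1$ Regularizers

For weights $\omega_1\ge\dots\ge\omega_p\ge1$, the sorted $\ell_1$ norm is $\|v\|_\omega:=\sum_j\omega_j|v|_{(j)}$, where $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ are the ordered absolute entries. For strictly decreasing weights, it is not decomposable over a nonempty proper set of coordinates and its complement. It nevertheless satisfies (6) at sparse vectors, by an estimate essentially due to Bellec et al. [3].

Let $U_\alpha$, $\alpha\in I$, be orthogonal matrices, and set $\mathcal R_\alpha(\theta):=\|U_\alpha^\top\theta\|_\omega$. Let $\mu$ bound the absolute entries of the matrices $U_\alpha^\top\widehat\Sigma U_\alpha-I_{p\times p}$ and $U_\alpha^\top\widehat\Sigma U_\beta$, $\alpha\ne\beta$.

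**Corollary 2.** *Suppose each $U_\alpha^\top\theta^*_\alpha$ has at most $s$ nonzero entries. Put $W:=(\sum_{j\le s}\omega_j^2)^{1/2}$, and assume $64k^2\mu W^2\le1$. If all penalties equal some $\lambda_0>0$ with $\lambda_0\ge\frac4n\max_\alpha\mathcal R_\alpha^*(X^\top w)$, then every solution of (1) satisfies*

$$\sum_\alpha\|\widehat\theta_\alpha-\theta^*_\alpha\|_2\le6k\lambda_0W.$$

## Appendix A: Proof of Proposition 1

Moving one argument of $G$ by $v$ changes two of its three terms, each by at most $\frac12\mathcal R(v)$. Hence

$$G(x,y)\le G(x',y')+\mathcal R(x-x')+\mathcal R(y-y').$$

Take $(x',y')=(x,0)$ for the first claim and $(x',y')=(\Pi_{\mathcal M}x,\ \Pi_{\overline{\mathcal M}^\perp}y)$ for the second. In both cases $G(x',y')=0$. ∎

## Appendix B: Proof of Theorem 1

Let $\Delta_\alpha:=\widehat\theta_\alpha-\theta^*_\alpha$ and $\delta:=\delta\mathcal L(\sum_\alpha\Delta_\alpha)$, and set

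$$d:=\sum_\alpha\|\Delta_\alpha\|,\qquad r:=\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\Delta_\alpha),\qquad u:=\sum_\alpha\lambda_\alpha G_\alpha(\theta^*_\alpha,\Delta_\alpha),\qquad e:=\sum_\alpha\lambda_\alpha\epsilon_\alpha.$$

By (4), $\mathcal R_\alpha(\Pi_{\overline{\mathcal M}_\alpha}\Delta_\alpha)\le\Psi_\alpha\|\Delta_\alpha\|$. So Proposition 1 gives

$$0\le u\le r\qquad\text{and}\qquad u\le\Phi d+e.\tag{7}$$

*Optimality.* Compare the solution with the truth, using $\lambda\mathcal R(\theta^*;\mathbf c)\le\sum_\alpha\lambda_\alpha\mathcal R_\alpha(\theta_\alpha^*)$ in the case of (3). This gives

$$\mathcal L(\widehat\theta)-\mathcal L(\theta^*)\le\sum_\alpha\lambda_\alpha\big[\mathcal R_\alpha(\theta^*_\alpha)-\mathcal R_\alpha(\widehat\theta_\alpha)\big]=2u-r.$$

The choice of the $\lambda_\alpha$ gives $|\langle\nabla\mathcal L(\theta^*),\sum_\alpha\Delta_\alpha\rangle|\le r/2$, so $\delta\le2u-r/2$. Since $\delta\ge0$ by (C1), we get $r\le4u$. Since $r\ge u$, we get $\delta\le\frac32u$.

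*Curvature.* The expression inside the absolute value in (C4) equals $\delta-\sum_\alpha\delta\mathcal L(\Delta_\alpha)$, because the linear terms cancel. Thus (C3) and (C4) give

$$\delta\ \ge\ \frac{\kappa_{\mathcal L}}2\sum_\alpha\|\Delta_\alpha\|^2-\sum_\alpha(g_\alpha+h_\alpha)\mathcal R_\alpha^2(\Delta_\alpha)\ \ge\ \frac{\kappa_{\mathcal L}}{2k}d^2-\bar g^2r^2.$$

Combining the two steps, and then using (7) with $(a+b)^2\le2a^2+2b^2$, we obtain

$$\frac{\kappa_{\mathcal L}}{2k}d^2\ \le\ \tfrac32u+16\bar g^2u^2\ \le\ \tfrac32\Phi d+32\bar g^2\Phi^2d^2+\big(\tfrac32e+32\bar g^2e^2\big).\tag{8}$$

The last bracket is at most $k\tau_{\mathcal L}$, since $e^2\le k\sum_\alpha\lambda_\alpha^2\epsilon_\alpha^2$. Dividing by $k$ and writing $t:=d/k$, we get $\bar\kappa t^2\le\frac32\Phi t+\tau_{\mathcal L}$. Either $t\le\sqrt{\tau_{\mathcal L}/\bar\kappa}$, or division by $\bar\kappa t$ gives $t\le\frac{3\Phi}{2\bar\kappa}+\sqrt{\tau_{\mathcal L}/\bar\kappa}$. As $\|\widehat\theta-\theta^*\|\le d=kt$, this proves (5). ∎

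## Appendix C: Proof of Corollary 1

Appendix B uses decomposability and (4) only for the inequality $u\le\Phi d+e$, which now follows by summing (6) with weights $\lambda_\alpha$. If $e=0$, substitute $u\le\Phi d$ in the first inequality of (8). This gives $(\frac{\kappa_{\mathcal L}}2-16\bar g^2k\Phi^2)\,d^2\le\frac32k\Phi d$, as required. ∎

## Appendix D: Proof of Proposition 2

Take $n=3$, $w=0$, $X=\sqrt3A$ and the error norm $\|v\|:=\|Av\|_2$, where

$$A=\begin{pmatrix}1&0&3\\0&1&-1\\0&0&1/10\end{pmatrix},\qquad\theta^*=(400,1200,0).$$

Let $\mathcal R=\|\cdot\|_1$, $\lambda=2$, and $\mathcal M=\overline{\mathcal M}=\{v:v_3=0\}$. Then $\mathcal L(\theta)=\|\theta-\theta^*\|^2$ and $\nabla\mathcal L(\theta^*)=0$. Conditions (C1)–(C4) hold with $\kappa_{\mathcal L}=1$ and $g=h=0$. We have $\Psi=\sqrt2$, $\bar\kappa=1/2$ and $\tau_{\mathcal L}=0$, so the right side of (5) is $6\sqrt2=\sqrt{72}$.

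For $\widehat\theta=(99,1299,100)$ we find $A(\widehat\theta-\theta^*)=(-1,-1,10)$. Hence

$$\nabla\mathcal L(\widehat\theta)=2A^\top(-1,-1,10)^\top=-2\,(1,1,1)^\top=-\lambda\,\mathrm{sign}(\widehat\theta).$$

So $\widehat\theta$ solves (3), yet $\|\widehat\theta-\theta^*\|=\sqrt{102}>\sqrt{72}$.

The example is unchanged if $\Pi_{\mathcal M^\perp}\theta^*$ is read as a nearest point in the error norm. That point is still $0$, because $A\theta^*$ is orthogonal to the third column of $A$. ∎

## Appendix E: Proof of Corollary 2

We first bound the gap $G$ of $\|\cdot\|_\omega$ at an $s$-sparse $x$ and any $y$. Relabel the coordinates so that $x$ is supported in $\{1,\dots,s\}$, with $|x_1|\ge\dots\ge|x_s|$ and $|y_{s+1}|\ge\dots\ge|y_p|$. Then $|y_j|\ge|y|_{(j)}$ for $j>s$. By the rearrangement inequality,

$$\|x+y\|_\omega\ge\sum_j\omega_j|x_j+y_j|\ge\|x\|_\omega-\sum_{j\le s}\omega_j|y_j|+\sum_{j>s}\omega_j|y|_{(j)}.$$

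Therefore $G(x,y)\le\frac12\sum_{j\le s}\omega_j(|y_j|+|y|_{(j)})\le W\|y\|_2$. As the $U_\alpha$ are orthogonal, (6) holds in the Euclidean norm with $\Psi_\alpha=W$ and $\epsilon_\alpha=0$.

Next, $\|U_\alpha^\top\Delta_\alpha\|_1\le\mathcal R_\alpha(\Delta_\alpha)$ because $\omega_p\ge1$. The definition of $\mu$ then gives

$$\Delta_\alpha^\top\widehat\Sigma\Delta_\alpha\ge\|\Delta_\alpha\|_2^2-\mu\mathcal R_\alpha^2(\Delta_\alpha)$$

and

$$2\Big|\sum_{\alpha<\beta}\Delta_\alpha^\top\widehat\Sigma\Delta_\beta\Big|\le2\mu\sum_{\alpha<\beta}\mathcal R_\alpha(\Delta_\alpha)\mathcal R_\beta(\Delta_\beta)\le(k-1)\mu\sum_\alpha\mathcal R_\alpha^2(\Delta_\alpha).$$

So (C3) and (C4) hold with $\kappa_{\mathcal L}=1$, $g_\alpha=\mu$ and $h_\alpha=(k-1)\mu$. The condition on the penalties holds because $\nabla\mathcal L(\theta^*)=-\frac2nX^\top w$. Finally, $\Phi=\lambda_0W$ and $\bar g^2=k\mu/\lambda_0^2$, so

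$$\frac{\kappa_{\mathcal L}}2-16\bar g^2k\Phi^2=\frac12-16k^2\mu W^2\ge\frac14.$$

Corollary 1 now gives the bound $6k\lambda_0W$. ∎
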